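# Sharp Error Estimates for the Penalized Legendre-Transformed Poisson–Boltzmann Electrostatics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Li proved that, for a fixed $C^2$ dielectric boundary, the minimizers and minimum values of the penalized Legendre-transformed Poisson–Boltzmann (LTPB) functionals converge as the penalty parameter $\mu$ tends to zero. We find the exact rate and extend the theorem to the discretized functionals. Assume that the fixed charge density is square integrable and that the boundary data are bounded. Then the $H(\mathrm{div})$ error of the displacement is comparable to $\mu$ times the $L^2$ norm of the potential in the solute, with the same constants for all measurable solute regions. On a cube with $C^2$ boundary data, we study the central-difference and trapezoidal scheme of grid size $h$, with one-sided differences on the boundary and locally averaged charges. For an interior Lipschitz dielectric boundary, the errors of the displacement and the energy are $O(\mu+h^{1/2})$ and $O(\mu+h)$, with no relation required between $\mu$ and $h$. The first bound has a matching lower bound whenever the displacement has a tangential jump. For the same scheme, combined with a discrete surface area, the minimum total energy over all dielectric boundaries converges at an algebraic rate that depends on the dielectric contrast. No regularity of the optimal boundary is assumed.

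**Key words and phrases:** Poisson–Boltzmann theory, Legendre transform, penalty method, finite differences, Lipschitz interface, sharp error estimates.

## 1 Introduction

In the Poisson–Boltzmann (PB) model of molecular solvation, a region $\Omega\subset\mathbb R^3$ is divided into a solute $A$ and a solvent $\Omega\setminus A$. Let $\chi_-$ and $\chi_+$ be their characteristic functions, and let $\varepsilon_A=\varepsilon_-\chi_-+\varepsilon_+\chi_+$ be the dielectric coefficient. The equilibrium potential maximizes the functional

$$I_{A,\mu}[\phi]=\int_\Omega\Big[-\frac{\varepsilon_A}{2}|\nabla\phi|^2+f\phi-\chi_+B(\phi)-\frac{\mu\chi_-}{2}\phi^2\Big]dy \tag{1.1}$$

with $\mu=0$, subject to $\phi=g$ on $\partial\Omega$. Here $f$ is the fixed charge density. The convex function $B$ describes the mobile ions, a typical choice being $B(t)=\cosh t-1$.

The Legendre transform $B^*$ of $B$ leads to an equivalent minimization over electric displacements $D$ [20, 8], with the constraint $\nabla\cdot D=f$ in $A$. Huang and Li [12] replace this constraint by a penalty and minimize

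$$J_{A,\mu}[D]=\int_\Omega\Big[\frac{|D|^2}{2\varepsilon_A}+\chi_+B^*(f-\nabla\cdot D)+\frac{\chi_-}{2\mu}(f-\nabla\cdot D)^2\Big]dy+\int_{\partial\Omega}gD\cdot n\,dS . \tag{1.2}$$

For $\mu>0$ this functional is dual to (1.1). Their main result [12, Theorems 3.3 and 3.5] concerns a fixed $C^2$ dielectric boundary $\Gamma=\partial A$. It states that the potentials, displacements, and energies converge as $\mu\to0$. The proof is by compactness and gives no rate. They also discretize (1.2) on a grid that is not fitted to $\Gamma$, and they minimize the sum of surface and electrostatic energies over $\Gamma$. Convergence in these two steps is examined numerically only.

We treat the penalty, the grid, and the optimization of the boundary together. Throughout, $f\in L^2(\Omega)$, $g$ is bounded, and $0\le\mu\le1$. We prove the following.

1. For every measurable $A$, the $H(\mathrm{div})$ error of the penalized displacement lies between two constant multiples of $\mu\|\phi_{A,0}\|_{L^2(A)}$, where $\phi_{A,0}$ is the exact potential. The constants do not depend on $A$. We also identify the leading term of the energy error (Theorem 2.2).

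2. Let $\Omega$ be a cube and $g\in C^2(\overline\Omega)$. For a Lipschitz boundary $\Gamma\subset\Omega$, the discrete displacement and ionic charge have error $O(\mu+h^{1/2})$, and the discrete energy has error $O(\mu+h)$. The first error is at least $c(\mu+h^{1/2})$ whenever the exact displacement has a tangential jump (Theorem 3.1). With a suitable labeling of the nodes, the scheme converges for every measurable $A$, and at an algebraic rate if $A$ has finite perimeter (Theorem 3.2).

3. In the same setting, the penalized and the fully discrete total energies approximate the problem of minimizing over all solute regions of finite perimeter. The minimum values converge with explicit error bounds, and minimizers converge along subsequences (Theorem 4.1).

The second result is the central one. At a solute node next to $\Gamma$, an interpolant of the exact displacement can violate the constraint by $O(1)$. Inserting it in the discrete functional therefore gives a bound containing $h/\mu$. We avoid this loss by bounding the discrete potential in the maximum norm, uniformly in $h$ and $\mu$. The discrete gradient has a checkerboard kernel, but a change of signs turns the scheme into a seven-point scheme on a torus, to which truncation arguments apply.

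Several earlier results are close to ours. First-order penalty errors are classical for linear saddle-point problems [5]; see [11] for recent refinements. Theorem 2.2 is an elementary nonlinear counterpart that is uniform in the geometry. The order $h^{1/2}$ is known for linear interface problems with sufficiently smooth interfaces on unfitted grids [3, 23]. For the nonlinear PB problem, Chen, Holst, and Xu [7] analyze finite elements for the potential. Li, Yin, and Zhou [19] obtain second-order estimates for a displacement-based difference scheme in a smooth periodic setting, without a dielectric boundary or a penalty. Dai, Li, and Lu [9] prove continuity of PB electrostatics with respect to the solute region and $\Gamma$-convergence of phase-field energies. A later paper of Huang and Li [13] also considers point charges and the convergence of their min–min iteration. We have not been able to consult its text, so our detailed comparison is with [12].

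We borrow several techniques: truncation of the PB potential [18], duality gaps as error measures [17], discrete duality combined with Jensen's inequality [4], Steklov averages [14], and Savaré's translation method [22]. Our estimates concern exact minimizers of the discrete problems. We do not analyze the iterations that compute them.

Section 2 deals with the penalty error, Section 3 with the discretization, and Section 4 with the optimization of the boundary. Two gradient estimates are proved in the Appendix.

## 2 The Penalty Method for an Arbitrary Solute Region

### 2.1 Assumptions and duality

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, and let $\varepsilon_\pm$ be distinct positive constants. We assume that

$$f\in L^2(\Omega),\qquad g\in H^1(\Omega)\cap L^\infty(\Omega),\qquad B\in C^2(\mathbb R)\text{ is convex},\qquad B\ge B(0)=0 .$$

Boundedness of the boundary values is not listed in [12], but it is necessary for the bounded potentials used there. No growth condition is placed on $B$.

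The solute $A\subset\Omega$ is any measurable set, and $0\le\mu\le1$. Positive constants $c,C$ depend only on $\Omega,\varepsilon_\pm,B,f,g$. Constants $c_A,C_A$ may also depend on $A$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $H^1_g=g+H^1_0(\Omega)$. The boundary integral in (1.2) means

$$\ell(D)=\int_\Omega(g\,\nabla\cdot D+\nabla g\cdot D)\,dy .$$

Set $b(y,t)=\chi_+(y)B(t)+\mu\chi_-(y)t^2/2$. Let $b'$ and $b^*$ be its derivative and its Legendre transform in $t$. Then

$$J_{A,\mu}[D]=\int_\Omega\Big[\frac{|D|^2}{2\varepsilon_A}+b^*(y,f-\nabla\cdot D)\Big]dy+\ell(D),\qquad D\in H(\mathrm{div},\Omega).$$

For $\mu=0$, this formula defines the constrained functional of [8].

We use Stampacchia's estimate [24]. If $0\le q\in L^\infty(\Omega)$ and $u\in H^1(\Omega)$ solves $-\nabla\cdot\varepsilon_A\nabla u+qu=F\in L^2(\Omega)$, then

$$\|u\|_{L^\infty(\Omega)}\le\|u\|_{L^\infty(\partial\Omega)}+C\|F\|. \tag{2.1}$$

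The next lemma is known for smooth boundaries [8, 12, 18]. We give the proof because we need uniform constants and will repeat the argument on the grid.

**Lemma 2.1.** *The functional $I_{A,\mu}$ has a unique maximizer $\phi_{A,\mu}$ in $H_g^1$, and $\|\phi_{A,\mu}\|_{H^1}+\|\phi_{A,\mu}\|_{L^\infty}\le C$. The field $D_{A,\mu}=-\varepsilon_A\nabla\phi_{A,\mu}$ satisfies*

$$\rho_{A,\mu}:=f-\nabla\cdot D_{A,\mu}=b'(\cdot,\phi_{A,\mu}). \tag{2.2}$$

*It is the unique minimizer of $J_{A,\mu}$, and $E_\mu[A]:=J_{A,\mu}[D_{A,\mu}]=I_{A,\mu}[\phi_{A,\mu}]$.*

*Proof.* Let $z\in H_g^1$ solve $-\nabla\cdot\varepsilon_A\nabla z=f$. Then $\|z\|_{H^1}\le C$, and $|z|\le C_0$ by (2.1). For $u\in H_0^1(\Omega)$,

$$I_{A,\mu}[z+u]=\text{const}-\int_\Omega\Big[\frac{\varepsilon_A}{2}|\nabla u|^2+b(y,z+u)\Big]dy .$$

The direct method and strict concavity give a unique maximizer $u$. Comparison with $0$ bounds $\|\nabla u\|$. The function $b(y,\cdot)$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Truncating $u$ at $\pm C_0$ therefore does not increase the last integral, so $|u|\le C_0$. Bounded variations now give (2.2).

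For $\psi\in H_g^1$, $V\in H(\mathrm{div},\Omega)$, and $r=f-\nabla\cdot V$, integration by parts gives

$$J_{A,\mu}[V]-I_{A,\mu}[\psi]=\int_\Omega\Big[\frac{|V+\varepsilon_A\nabla\psi|^2}{2\varepsilon_A}+\big(b^*(y,r)+b(y,\psi)-r\psi\big)\Big]dy. \tag{2.3}$$

Both terms of the integrand are nonnegative. For $\psi=\phi_{A,\mu}$, both vanish exactly when $V=D_{A,\mu}$. ∎

The function $-\rho_{A,0}$ is the ionic charge density.

### 2.2 The rate of convergence

Let $m(A)=\|\phi_{A,0}\|_{L^2(A)}$. Let $\lambda$ be $\min(\varepsilon_-,\varepsilon_+)$ times the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$.

**Theorem 2.2.** *For every measurable $A\subset\Omega$ and $0<\mu\le1$,*

$$\|\phi_{A,\mu}-\phi_{A,0}\|_{H^1}+\|\phi_{A,\mu}-\phi_{A,0}\|_{L^\infty}\le C\mu\, m(A), \tag{2.4}$$

$$\frac{\mu\, m(A)}{1+\mu/\lambda}\le\|D_{A,\mu}-D_{A,0}\|_{H(\mathrm{div})}\le C\mu\, m(A), \tag{2.5}$$

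$$0\le E_\mu[A]-E_0[A]+\frac\mu2m(A)^2\le\frac{\mu^2}{\lambda}m(A)^2 . \tag{2.6}$$

*Proof.* We drop the index $A$ and write $m=m(A)$ and $m_\mu=\|\phi_\mu\|_{L^2(A)}$. The inequalities $I_0[\phi_\mu]\le E_0$ and $I_\mu[\phi_0]\le E_\mu$ give

$$\frac\mu2m_\mu^2\le E_0-E_\mu\le\frac\mu2m^2. \tag{2.7}$$

In particular, $m_\mu\le m$. By (2.2), the difference $u=\phi_0-\phi_\mu\in H_0^1(\Omega)$ solves

$$-\nabla\cdot\varepsilon_A\nabla u+qu=\mu\chi_-\phi_\mu,\qquad q=\chi_+\int_0^1B''(\phi_\mu+tu)\,dt .$$

Lemma 2.1 gives $0\le q\le C$. Testing with $u$ yields $\|u\|\le\mu m_\mu/\lambda$ and $\|\nabla u\|\le C\mu m_\mu$. Together with (2.1), this proves (2.4). It also shows that $m\le(1+\mu/\lambda)m_\mu$.

Next, $\nabla\cdot(D_0-D_\mu)=\mu\chi_-\phi_\mu-qu$, and $q=0$ in $A$. This gives both inequalities in (2.5). Finally, $m^2-m_\mu^2\le2m\|u\|\le2\mu m^2/\lambda$, so (2.7) implies (2.6). ∎

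**Remark 2.3.** The same proofs apply if $B(t)$ is replaced by $B(t+\psi_0(y))$ with $\psi_0$ bounded in the solvent. One truncates at $C_0+\|\psi_0\|_{L^\infty}$, and $C$ then depends on this bound. Such a shift arises when the singular potential of point charges inside the solute is split off. We do not include it in the later sections.

## 3 The Finite-Difference Approximation

### 3.1 The scheme and its error

From now on, $\Omega=(0,L)^3$ and $g\in C^2(\overline\Omega)$. Let $h=L/N$ with $N\ge4$, and let $X=\overline\Omega\cap h\mathbb Z^3$ be the set of nodes. For $x\in X$ define

$$\omega_x=\Omega\cap\big(x+(-\tfrac h2,\tfrac h2)^3\big),\quad K_x=\Omega\cap\big(x+(-h,h)^3\big),\quad Q_x=\Omega\cap\big(x+(-2h,2h)^3\big).$$

The trapezoidal weights are $w_x=|\omega_x|=|K_x|/8$. They define an inner product $(\cdot,\cdot)_h$ and a norm $\|\cdot\|_h$. Almost every point of $\Omega$ lies in exactly eight of the boxes $K_x$.

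Let $x^{j\pm}=x\pm he_j$ if this point is a node, and $x^{j\pm}=x$ otherwise. Set

$$\delta_j\psi(x)=\frac{\psi(x^{j+})-\psi(x^{j-})}{|x^{j+}-x^{j-}|},\qquad\nabla_h\psi=(\delta_j\psi)_{j=1}^3,\qquad\mathrm{div}_hP=\sum_j\delta_jP_j .$$

Let $f_h(x)$ be the mean of $f$ over $K_x$.

A discrete solute is a set $S\subset X$. Put $\varepsilon_x=\varepsilon_-$ and $b_x(t)=\mu t^2/2$ for $x\in S$. Put $\varepsilon_x=\varepsilon_+$ and $b_x=B$ for $x\notin S$. For $P:X\to\mathbb R^3$, define

$$\hat J_{S,\mu}[P]=\sum_xw_x\Big[\frac{|P(x)|^2}{2\varepsilon_x}+b_x^*\big(f_h(x)-\mathrm{div}_hP(x)\big)\Big]+\ell_h(P), \tag{3.1}$$

where $\ell_h(P)$ is the trapezoidal rule for $\int_{\partial\Omega}gP\cdot n\,dS$ on the six faces.

This is the discretization of [12, Section 3.3], with two choices that are left unspecified there. We use two-point one-sided differences on $\partial\Omega$, and we sample $f$ by local means. Lemma 3.5 below shows that (3.1) has a unique minimizer $\hat D$. We write $\hat E_\mu[S]$ for the minimum value and $\hat\rho=f_h-\mathrm{div}_h\hat D$. Constants never depend on $h$, $\mu$, or $S$.

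To compare a grid function $P$ with a function $V\in L^2(\Omega)$, we use

$$\|P-V\|_*^2=\frac18\sum_x\int_{K_x}|P(x)-V(y)|^2dy .$$

The error of the penalized scheme relative to the exact constrained problem is

$$\mathrm{err}=\|\hat D-D_{A,0}\|_*+\|\hat\rho-\rho_{A,0}\|_* .$$

**Theorem 3.1.** *Let $A$ be open, with $\overline A\subset\Omega$ and a Lipschitz boundary $\Gamma$. Let $S\subset X$ agree with $X\cap A$ at all nodes farther than $2h$ from $\Gamma$. The following hold for all $N\ge4$ and $0\le\mu\le1$.*

(1) *We have*

$$\mathrm{err}\le C_A(\mu+h^{1/2}),\qquad\Big|\hat E_\mu[S]-E_0[A]+\frac\mu2m(A)^2\Big|\le C_A(\mu^2+h).$$

(2) *If $\operatorname{curl}D_{A,0}\ne0$ as a distribution in $\Omega$, then*

$$\mathrm{err}\ge c_A(\mu+h^{1/2}).$$

Since $D_{A,0}$ is a gradient on each side of $\Gamma$, the hypothesis of (2) says that its tangential part jumps across $\Gamma$.

For general sets, put $A_S=\bigcup_{x\in S}\omega_x$ and $\tau_A(h)=\sup_{|a|\le4h}|A\triangle(A+a)|$.

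**Theorem 3.2.** *There is $\theta\in(0,1/2]$, depending only on $\varepsilon_+/\varepsilon_-$, with the following property. For every measurable $A\subset\Omega$, every $S\subset X$, and $d=h+|A\triangle A_S|+\tau_A(h)$,*

$$\mathrm{err}\le C(\mu+d^{\theta/2}),\qquad|\hat E_\mu[S]-E_0[A]|\le C(\mu+d^\theta).$$

*For the majority labeling $S=\{x:|A\cap\omega_x|>w_x/2\}$, we have $d\le C(h+\tau_A(h))$. In that case $d\to0$ as $h\to0$, and $d\le Ch(1+\mathrm{Per}(A))$ if the perimeter $\mathrm{Per}(A)$ is finite.*

**Remark 3.3.** These estimates give convergence in $H(\mathrm{div},\Omega)$. On $\omega_x$, let $(RP)_j$ be the affine function of $y_j$ that equals $\frac12(P_j(x)+P_j(x^{j\pm}))$ on the two faces normal to $e_j$. Then $RP\in H(\mathrm{div},\Omega)$, and $\nabla\cdot RP=\mathrm{div}_hP(x)$ on $\omega_x$. The boxes $K_x$ of adjacent nodes overlap in a volume of at least $h^3$, so $\|RP-V\|\le C\|P-V\|_*$. Hence

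$$\|R\hat D-D_{A,0}\|_{H(\mathrm{div})}\le C(\mathrm{err}+\|f_h-f\|_*).$$

The last term tends to zero, and it is $O(h)$ if $f\in H^1(\Omega)$.

**Remark 3.4.** The Lipschitz hypothesis in Theorem 3.1 cannot be replaced by finite perimeter. Let $A$ consist of two cubes that meet along an edge on a central axis of $\Omega$, with faces parallel to those of $\Omega$. Around this edge there is Kellogg's solution $r^\nu\Theta(\vartheta)$ of $\nabla\cdot\varepsilon_A\nabla\phi=0$ [15], where

$$\nu=\frac4\pi\arctan\sqrt{\frac{\min\varepsilon_\pm}{\max\varepsilon_\pm}}.$$

Multiplying it by radial and axial cutoffs gives an exact solution $\phi_{A,0}$ with $g=0$ and bounded $f$. For large even $N$, there are at least $c/h$ nodes on the edge at which, by homogeneity,

$$\inf_{a\in\mathbb R^3}\int_{K_x}|D_{A,0}-a|^2dy\ge ch^{1+2\nu}.$$

Thus $\mathrm{err}\ge ch^\nu$. At contrast $80$, $\nu\approx0.14$. In particular, $\theta$ in Theorem 3.2 must depend on the contrast.

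### 3.2 A uniform bound for the discrete potential

Summation by parts gives

$$\ell_h(P)=(g,\mathrm{div}_hP)_h+(\nabla_hg,P)_h. \tag{3.2}$$

Define $\nabla_h^0$ by $(\nabla_h^0\psi,P)_h=-(\psi,\mathrm{div}_hP)_h$. Its $j$th component is $\delta_j\psi(x)$ if $0<x_j<L$. It equals $(\psi(x)+\psi(x+he_j))/h$ if $x_j=0$, and $-(\psi(x)+\psi(x-he_j))/h$ if $x_j=L$.

Put $\nabla_h^g\psi=\nabla_h^0(\psi-g)+\nabla_hg$. By (3.2),

$$(\nabla_h^g\psi,P)_h=\ell_h(P)-(\psi,\mathrm{div}_hP)_h. \tag{3.3}$$

The functional dual to (3.1) is defined on all $\psi:X\to\mathbb R$ by

$$\hat I[\psi]=\sum_xw_x\Big[-\frac{\varepsilon_x}{2}|\nabla_h^g\psi|^2+f_h\psi-b_x(\psi)\Big].$$

**Lemma 3.5.** *The functional $\hat I$ has a maximizer $\hat\phi$ with $\max_X|\hat\phi|\le C$. The field $\hat D=-\varepsilon_x\nabla_h^g\hat\phi$ is the unique minimizer of (3.1). Moreover,*

$$\hat\rho=b_x'(\hat\phi),\qquad\hat E_\mu[S]=\hat I[\hat\phi],\qquad\|\hat D\|_h\le C .$$

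*Proof.* Let $s(x)=(-1)^{(x_1+x_2+x_3)/h}$. The formulas for $\nabla_h^0$ show that, at every node including those on $\partial\Omega$,

$$\nabla_h^0(su)=-s\nabla_hu. \tag{3.4}$$

Join $x^{j-}$ to $x^{j+}$ for every $x$ and $j$. In one dimension these edges form the single cycle $0,2h,4h,\dots,3h,h,0$. In three dimensions they therefore make $X$ a discrete torus with $N+1$ nodes in each direction. The quantity $\|\nabla_hu\|_h^2$ is comparable to $h$ times the sum of the squared differences of $u$ over the edges.

Apply the Sobolev–Poincaré inequality to the multilinear interpolant on this torus. If $v$ vanishes on at least half of the nodes, we obtain

$$\Big(\sum_xw_x|v|^6\Big)^{1/6}\le C\|\nabla_hv\|_h. \tag{3.5}$$

We first solve the linear problem $-\mathrm{div}_h(\varepsilon_x\nabla_h^gz)=f_h$. With $z=g+su$, it reads

$$(\varepsilon_x\nabla_hu,\nabla_hv)_h=(sf_h,v)_h+(\varepsilon_xs\nabla_hg,\nabla_hv)_h\qquad\text{for all }v. \tag{3.6}$$

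The values of $s$ at the vertices of each grid cube sum to zero, so $(sf_h,1)_h=0$. Since the torus is connected, (3.6) has a solution, unique up to a constant. We choose $u$ to have median zero.

For $t\ge0$, let $a(t)=\sum_{u(x)>t}w_x$, and test (3.6) with $v=(u-t)_+$. We have $\delta_ju\,\delta_jv\ge(\delta_jv)^2$ and $\|f_h\|_h\le\|f\|$. The support of $\nabla_hv$ has weight at most $Ca(t)$. Hölder's inequality and (3.5) therefore give

$$\|\nabla_hv\|_h\le C\big(a(t)^{1/3}+a(t)^{1/2}\big)\le Ca(t)^{1/3}.$$

Using (3.5) again,

$$a(t')\le C(t'-t)^{-6}a(t)^2\qquad(t'>t\ge0).$$

By Stampacchia's iteration lemma [16, Chapter II, Lemma B.1], this implies $a(t)=0$ for some $t\le C$. The same argument applies to $-u$. Hence $|z|\le C_0$ for a uniform constant $C_0$.

For any $v$, (3.4) and the equation for $z$ give

$$\hat I[z+sv]=\text{const}-\sum_xw_x\Big[\frac{\varepsilon_x}{2}|\nabla_hv|^2+b_x(z+sv)\Big].$$

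Truncating $v$ at $\pm C_0$ does not increase either term of the sum. Thus a maximizer over the compact set $\{|v|\le C_0\}$ is a global maximizer. It gives $\hat\phi$ with $|\hat\phi|\le2C_0$.

The Euler–Lagrange equation is $\hat\rho=b_x'(\hat\phi)$. By (3.3), the identity (2.3) holds on the grid, which proves the assertions about duality and uniqueness. Finally,

$$(\hat D,\hat D/\varepsilon_x)_h=(\hat\phi-g,f_h-\hat\rho)_h-(\nabla_hg,\hat D)_h$$

bounds $\|\hat D\|_h$. ∎

In particular, $\sum_{x\in S}w_x|\mathrm{div}_h\hat D-f_h|^2\le C\mu^2$ uniformly in $h$. This is the order observed in [12, Figure 4].

### 3.3 Comparison of the discrete and continuous problems

Let $Z$ be the set of $y\in\Omega$ such that either $\mathrm{dist}(y,\partial\Omega)<3h$, or $\chi_A(y)\neq\chi_S(x)$ for some node $x$ with $y\in Q_x$. The next proposition bounds the discretization error by the field energy in $Z$.

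**Proposition 3.6.** *For every measurable $A\subset\Omega$, every $S\subset X$, and $0\le\mu\le1$,*

$$|\hat E_\mu[S]-E_\mu[A]|+\|\hat D-D_{A,\mu}\|_*^2+\|\hat\rho-\rho_{A,\mu}\|_*^2\le C\eta,\qquad\eta=\int_Z(1+|\nabla\phi_{A,\mu}|^2)\,dy .$$

*Proof.* Write $\phi,D,\rho$ for $\phi_{A,\mu},D_{A,\mu},\rho_{A,\mu}$. The functions $\phi,\rho,\hat\phi,\hat\rho$ are bounded by $C$, and $h\le C\eta$. Call a node *inner* if its distance to $\partial\Omega$ is at least $2h$, and *outer* otherwise. For outer nodes, $Q_x\subset Z$.

Let $\alpha=(2h)^{-1}\chi_{(-h,h)}$. A *kernel* is a tensor product $k$ of three factors, each equal to $\alpha$ or $\alpha*\alpha$. We write $k_x=k(\cdot-x)$. For an inner node, $k_x$ is a probability density supported in $\overline{Q_x}$, and $h^3k_x\ge1/64$ on $K_x$. Also $\sum_{\rm inner}h^3k_x\le1$ almost everywhere, with equality outside $Z$.

Suppose that $|q_x|,|q|\le C(1+|\nabla\phi|^2)$ and $q_x\le q$ on $Q_x\setminus Z$. The preceding properties give

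$$\sum_{\rm inner}h^3\int k_xq_x\,dy\le\int_\Omega q\,dy+C\eta. \tag{3.7}$$

If $q_x=q$ on $Q_x\setminus Z$, the sum and the integral differ by $O(\eta)$.

*Step 1. The lower bound for the energy.* Let $\psi(x)$ be the mean of $\phi$ over $K_x$ if $x\in\Omega$, and let $\psi(x)=g(x)$ if $x\in\partial\Omega$. Then $|\psi|\le C$ and $\nabla_h^g\psi=\nabla_h\psi$. Poincaré's inequality, or Friedrichs' inequality for $\phi-g$ at boundary nodes, gives

$$\int_{K_x}|\psi(x)-\phi|^2dy\le Ch^2\int_{K_x}(1+|\nabla\phi|^2)\,dy .$$

It follows that $(f_h,\psi)_h=\int_\Omega f\phi\,dy+O(h)$. Since adjacent boxes overlap, it also follows that

$$w_x|\nabla_h\psi(x)|^2\le C\int_{Q_x}(1+|\nabla\phi|^2)\,dy .$$

Thus the outer nodes contribute $O(\eta)$ to the gradient term and the $b_x$ term of $\hat I[\psi]$.

At an inner node, $\psi(x)$ is a kernel average of $\phi$. The difference $\delta_j\psi(x)$ is the average of $\partial_j\phi$ against the kernel with factor $\alpha*\alpha$ in direction $j$ and $\alpha$ in the other two. Apply Jensen's inequality, and then (3.7) with $q_x=\varepsilon_x|\partial_j\phi|^2$ and with $q_x=b_x(\phi)$. The result is

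$$\hat E_\mu[S]\ge\hat I[\psi]\ge E_\mu[A]-C\eta. \tag{3.8}$$

*Step 2. A test displacement.* Extend a scalar function $u$ on $\Omega$ to a $2L$-periodic function $\tilde u$ that is odd in each variable. Extend a vector field $V$ to a $2L$-periodic field $\tilde V$ whose $j$th component is even in $y_j$ and odd in the other variables. This extension commutes with the gradient on $H_0^1(\Omega)$ and with the divergence on $H(\mathrm{div},\Omega)$.

Let $F$ be the gradient of a periodic solution of $\Delta u=\tilde f$. Its $H^1$ norm over a period is at most $C$. Let $M$ denote convolution with $\alpha\otimes\alpha\otimes\alpha$, which maps $L^2_{\rm loc}$ into $H^1_{\rm loc}$.

For an $H^1$ field $V$, let $(\Pi V)_j(x)$ be the mean of $V_j$ over the section $\{y\in\overline{K_x}:y_j=x_j\}$. By the divergence theorem, $\mathrm{div}_h\Pi V(x)$ is the mean of $\nabla\cdot V$ over $K_x$. Define

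$$P^0=\Pi M\tilde D,\qquad P=P^0+\Pi(F-MF),\qquad r=f_h-\mathrm{div}_hP .$$

The scaled trace inequality gives

$$\|P-P^0\|_h\le C\big(\|F-MF\|+h\|\nabla(F-MF)\|\big)\le Ch. \tag{3.9}$$

Since $\nabla\cdot(M\tilde D+F-MF)=\tilde f-M\tilde\rho$, the value $r(x)$ is the mean of $M\tilde\rho$ over $K_x$. Therefore, at every node,

$$|r(x)|\le C,\qquad w_x|P^0(x)|^2\le C\int_{Q_x}|D|^2dy. \tag{3.10}$$

At inner nodes,

$$r(x)=\int k_x^{(0)}\rho\,dy,\qquad P_j^0(x)=\int k_x^{(j)}D_j\,dy. \tag{3.11}$$

Here all factors of $k^{(0)}$ are $\alpha*\alpha$. The kernel $k^{(j)}$ has factor $\alpha$ in direction $j$ and $\alpha*\alpha$ in the other two.

By (3.2), $\ell_h(P)=(g,f_h-r)_h+(\nabla_hg,P)_h$. For $y\in Q_x$ we have $g(x)=g(y)+O(h)$ and $\nabla_hg(x)=\nabla g(y)+O(h)$. In particular, $(g,f_h)_h=\int_\Omega gf\,dy+O(h)$. For the other terms, use (3.9), then (3.10) at outer nodes and (3.11) with (3.7) at inner nodes. This gives

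$$\ell_h(P)=\ell(D)+O(\eta). \tag{3.12}$$

*Step 3. The upper bound.* Apply (3.3) to $\hat\phi$ and $P$. Since $\hat E_\mu[S]=\hat I[\hat\phi]$, we obtain the identity

$$\hat E_\mu[S]=\sum_xw_x\Big[\frac{2P\cdot\hat D-|\hat D|^2}{2\varepsilon_x}+r\hat\phi-b_x(\hat\phi)\Big]+\ell_h(P). \tag{3.13}$$

No factor $1/\mu$ appears in this expression. By (3.9) and $\|\hat D\|_h\le C$, we may replace $P$ by $P^0$ in the sum at a cost of $O(h)$.

At an inner node, (3.11) gives

$$\frac{2P^0\cdot\hat D-|\hat D|^2}{2\varepsilon_x}=\sum_j\int k_x^{(j)}\,\frac{D_j^2-(D_j-\hat D_j(x))^2}{2\varepsilon_x}\,dy .$$

By (3.7) and the lower bound for the kernels, the weighted sum of these terms over inner nodes is at most

$$\int_\Omega\frac{|D|^2}{2\varepsilon_A}dy+C\eta-c\sum_{\rm inner}\int_{K_x}|\hat D(x)-D|^2dy. \tag{3.14}$$

Choose $\Lambda\ge1$ that bounds $B''$ on a fixed interval containing all values of $\phi$ and $\hat\phi$. For $t_0,t$ in this interval,

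$$b_x(t)-b_x(t_0)-b_x'(t_0)(t-t_0)=\int_{t_0}^t\big(b_x'(\xi)-b_x'(t_0)\big)d\xi\ge\frac{|b_x'(t)-b_x'(t_0)|^2}{2\Lambda}.$$

The inequality follows by inserting the factor $b_x''(\xi)/\Lambda\in[0,1]$ in the integral.

If $y\in Q_x\setminus Z$, then $b_x=b(y,\cdot)$. Take $t_0=\phi(y)$ and $t=\hat\phi(x)$. Since $b^*(y,\rho)=\rho\phi-b(y,\phi)$, we find

$$q_x(y):=\rho(y)\hat\phi(x)-b_x(\hat\phi(x))+\frac{|\hat\rho(x)-\rho(y)|^2}{2\Lambda}\le b^*(y,\rho(y)).$$

Both sides are uniformly bounded, also for $y\in Z$. This is where the maximum-norm bound of Lemma 3.5 is essential. By (3.11) and (3.7),

$$\sum_{\rm inner}w_x\big[r\hat\phi-b_x(\hat\phi)\big]\le\int_\Omega b^*(y,\rho)\,dy+C\eta-c\sum_{\rm inner}\int_{K_x}|\hat\rho(x)-\rho|^2dy. \tag{3.15}$$

At an outer node, Young's inequality and (3.10) bound the summand in (3.13), with $P^0$ in place of $P$, by

$$C\int_{Q_x}(1+|\nabla\phi|^2)\,dy-c\int_{K_x}\big(|\hat D(x)-D|^2+|\hat\rho(x)-\rho|^2\big)dy .$$

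Sum these bounds and add (3.12), (3.14), and (3.15). We obtain

$$\hat E_\mu[S]+c\big(\|\hat D-D\|_*^2+\|\hat\rho-\rho\|_*^2\big)\le J_{A,\mu}[D]+C\eta=E_\mu[A]+C\eta .$$

Together with (3.8), this proves the proposition. ∎

### 3.4 Proofs of the error estimates

It remains to estimate $\eta$. The following lemma is proved in the Appendix.

**Lemma 3.7.** (1) *There is $p\in(2,4]$, depending only on $\varepsilon_+/\varepsilon_-$, such that $\|\nabla\phi_{A,\mu}\|_{L^p(\Omega)}\le C$ for all measurable $A\subset\Omega$.*

(2) *If $A$ is as in Theorem 3.1, then for all $t>0$,*

$$\int_{\{y\in\Omega:\ \mathrm{dist}(y,\Gamma\cup\partial\Omega)<t\}}(1+|\nabla\phi_{A,\mu}|^2)\,dy\le C_At .$$

*Proof of Theorem 3.1.* (1) The set $Z$ lies within distance $6h$ of $\Gamma\cup\partial\Omega$, so $\eta\le C_Ah$. Combine Proposition 3.6 with (2.5) and (2.6).

(2) Write $D=D_{A,0}$. Choose $\zeta\in C_c^\infty(\Omega;\mathbb R^3)$ with $\int D\cdot\operatorname{curl}\zeta\,dy=1$, and put

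$$\zeta_h=\big(1-\mathrm{dist}(\cdot,\Gamma)/h\big)_+\,\zeta .$$

The Lipschitz field $\zeta-\zeta_h$ vanishes on $\Gamma\cup\partial\Omega$, and $D$ is a gradient on each side of $\Gamma$. Hence $\int D\cdot\operatorname{curl}\zeta_h\,dy=1$. Moreover,

$$\|\zeta_h\|\le C_Ah^{1/2},\qquad\|\operatorname{curl}\zeta_h\|\le C_Ah^{-1/2}.$$

Let $V$ be the trilinear interpolant of $\hat D$. On a grid cube, both $|V(y)-D(y)|$ and $h|\nabla V(y)|$ are at most $C\max_x|\hat D(x)-D(y)|$, where $x$ ranges over the vertices. Thus $\|V-D\|+h\|\nabla V\|\le C\|\hat D-D\|_*$. Integration by parts gives

$$1=\int_\Omega\big[(D-V)\cdot\operatorname{curl}\zeta_h+\operatorname{curl}V\cdot\zeta_h\big]dy\le C_Ah^{-1/2}\,\mathrm{err}. \tag{3.16}$$

We also have $m(A)>0$, since otherwise $D=-\varepsilon_+\nabla\phi_{A,0}$ throughout $\Omega$ and $\operatorname{curl}D=0$. The lower bound in (2.5), Proposition 3.6, and the triangle inequality now give

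$$c\,m(A)\,\mu\le\mathrm{err}+C_Ah^{1/2}.$$

By (3.16), the right side is at most $C_A\,\mathrm{err}$. ∎

*Proof of Theorem 3.2.* Put $\theta=1-2/p$. Hölder's inequality and Lemma 3.7(1) give $\eta\le C|Z|^\theta$.

For almost every $y\in Z$ at distance at least $3h$ from $\partial\Omega$, there is $a\in h\{-2,\dots,2\}^3$ with $\chi_{A_S}(y+a)\ne\chi_A(y)$. For each such $a$, these points have measure at most $|A\triangle A_S|+\tau_A(h)$. Thus $|Z|\le Cd$. Proposition 3.6 and Theorem 2.2 give the two estimates.

For the majority labeling,

$$|A\triangle A_S|\le\sum_x\frac1{w_x}\int_{\omega_x}\int_{\omega_x}|\chi_A(y)-\chi_A(y')|\,dy\,dy'\le C\tau_A(h).$$

Finally, $\tau_A(h)\to0$ by continuity of translations in $L^1$, and $\tau_A(h)\le4h\,\mathrm{Per}(A)$. ∎

## 4 Optimization of the Dielectric Boundary

### 4.1 The total energy and its discretization

We keep the setting of Section 3. Fix a surface tension $\gamma_0>0$ and $U\in L^\infty(\Omega)$. Constants may now depend on them. For measurable $A\subset\Omega$, define

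$$G_\mu[A]=\gamma_0\mathrm{Per}(A)+\int_AU\,dy+E_\mu[A],$$

where the perimeter is taken in $\mathbb R^3$. The total energy of [12] corresponds to $U=0$. We use the compactness theorem and the coarea formula for functions of bounded variation [1].

The exact perimeter cannot simply be added to $\hat E_\mu[X\cap A]$, because tiny balls can change the labels of nodes at arbitrarily small cost. We instead assign an area to the node set itself.

Divide each grid cube into six tetrahedra in the standard way. Let $W_h$ be the set of continuous piecewise affine functions $v$ with $0\le v\le1$ and $v=0$ on $\partial\Omega$. For a parameter $\kappa\ge1$, set

$$\mathrm{Per}_h(S)=\min_{v\in W_h}\int_\Omega\big(|\nabla v|+\kappa|v-\chi_{A_S}|\big)dy .$$

This is a discrete form of the $TV$–$L^1$ functional of Chan and Esedoḡlu [6]. The discrete total energy is

$$\hat G_\mu[S]=\gamma_0\mathrm{Per}_h(S)+\int_{A_S}U\,dy+\hat E_\mu[S].$$

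Minimizing it is a finite-dimensional joint minimization in $S$, $v$, and $P$.

### 4.2 Convergence of minimum values and minimizers

**Theorem 4.1.** (1) *For $0\le\mu\le1$, the functional $G_\mu$ has a minimizer. The maximum $m_*$ of $m(A)$ over the minimizers of $G_0$ is attained, and*

$$\min G_\mu=\min G_0-\frac\mu2m_*^2+o(\mu)\qquad(\mu\to0).$$

*If $0<\mu_n\to0$, any sequence of minimizers of $G_{\mu_n}$ has a subsequence converging in $L^1$ to a minimizer $A$ of $G_0$ with $m(A)=m_*$.*

(2) *Let $\theta$ be as in Theorem 3.2. There is $h_0>0$ such that, for $h\le h_0$, $1\le\kappa\le1/h$, and $0\le\mu\le1$,*

$$|\min\hat G_\mu-\min G_0|\le C\beta,\qquad\beta=\mu+(\kappa h)^{1/2}+\kappa^{-\theta/(1-\theta)}.$$

*The choice $\kappa=h^{-(1-\theta)/(1+\theta)}$ gives the bound $C(\mu+h^{\theta/(1+\theta)})$.*

(3) *Take a sequence of parameters as in (2) with $\beta\to0$, and corresponding minimizers $S$ of $\hat G_\mu$. Along a subsequence, $A_S$ converges in $L^1$ to a minimizer $A$ of $G_0$, and $\mathrm{err}\to0$ for this $A$.*

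Part (1) is a selection principle of the kind studied in [2]. We do not claim that the exponent in (2) is optimal.

*Proof.* (1) Let $\psi$ be either $\phi_{A,\mu}$ or $\phi_{A',\mu}$. Lemmas 2.1 and 3.7(1) give

$$|I_{A,\mu}[\psi]-I_{A',\mu}[\psi]|\le C|A\triangle A'|^\theta .$$

By maximality and uniform concavity,

$$|E_\mu[A]-E_\mu[A']|+\|\nabla(\phi_{A,\mu}-\phi_{A',\mu})\|^2\le C|A\triangle A'|^\theta .$$

Thus $E_\mu$ and $m$ are continuous in $L^1$. They are also uniformly bounded. Compactness and lower semicontinuity of the perimeter give minimizers, and comparison with the empty set bounds their perimeters by $C$. The minimizers of $G_0$ form a compact set, so $m_*$ is attained at some minimizer $A_*$.

Let $A_\mu$ minimize $G_\mu$. From $G_\mu[A_\mu]\le G_\mu[A_*]$ and (2.6),

$$0\le G_0[A_\mu]-\min G_0\le\frac\mu2\big(m(A_\mu)^2-m_*^2\big)+C\mu^2 .$$

Every limit point of $A_\mu$ therefore minimizes $G_0$ and satisfies $m\ge m_*$. Hence $m(A_\mu)\to m_*$ and $G_0[A_\mu]-\min G_0=o(\mu)$. The expansion follows from (2.6).

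(2) For each fixed $C_1>0$, Young's inequality gives

$$C_1a^\theta\le\frac{\gamma_0\kappa}{2}a+C\kappa^{-\theta/(1-\theta)}\qquad(a\ge0). \tag{4.1}$$

In particular, $h^\theta\le C\beta$.

*Upper bound.* Let $A$ minimize $G_0$, and let $S$ be its majority labeling. Then $|A\triangle A_S|\le Ch$, and Theorem 3.2 gives $|\hat E_\mu[S]-E_0[A]|\le C\beta$.

Set $\sigma=(h/\kappa)^{1/2}\in[h,h^{1/2}]$, and take $h_0$ so small that $\sigma\le L/4$. Contract $A$ toward the center of $\Omega$ by the factor $1-2\sigma/L$. The resulting set $A'$ has distance at least $\sigma$ from $\partial\Omega$, and

$$\mathrm{Per}(A')\le\mathrm{Per}(A),\qquad|A\triangle A'|\le C\sigma .$$

Let $u$ be the mollification of $\chi_{A'}$ with radius $\sigma$, and let $v\in W_h$ be its nodal interpolant. Then $\int|\nabla u|\,dy\le\mathrm{Per}(A)$ and $\|u-\chi_{A'}\|_{L^1}\le C\sigma$.

For a tetrahedron $T$, let $O_T$ be the ball of radius $3\sigma$ about one of its vertices. For $i=1,2$,

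$$\sup_T|\nabla^iu|\le C\sigma^{-2-i}\,|\nabla\chi_{A'}|(O_T).$$

Each point lies in at most $C(\sigma/h)^3$ of these balls. Summing the local interpolation errors gives $\|v-u\|_{L^1}\le Ch$ and $\|\nabla(v-u)\|_{L^1}\le Ch/\sigma$. Consequently,

$$\mathrm{Per}_h(S)\le\mathrm{Per}(A)+C(h/\sigma+\kappa\sigma)\le\mathrm{Per}(A)+C\beta .$$

This proves

$$\min\hat G_\mu\le\min G_0+C\beta. \tag{4.2}$$

*Lower bound.* Let $S$ minimize $\hat G_\mu$, and let $v$ attain $\mathrm{Per}_h(S)$. The energies $\hat E_\mu$ are uniformly bounded by Theorem 3.2, so $\mathrm{Per}_h(S)\le C$. Put $a=\|v-\chi_{A_S}\|_{L^1}$ and $A^t=\{v>t\}$. The coarea and layer-cake formulas give

$$\int_0^1\mathrm{Per}(A^t)\,dt=\int_\Omega|\nabla v|\,dy\le C,\qquad\int_0^1|A^t\triangle A_S|\,dt=a .$$

Apply Theorem 3.2 to $A^t$ and $S$, and integrate in $t$. By the concavity of $d\mapsto d^\theta$,

$$\int_0^1G_0[A^t]\,dt\le\hat G_\mu[S]-\gamma_0\kappa a+C(\mu+h^\theta+a^\theta).$$

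Here the volume term has been estimated by $Ca\le Ca^\theta$. By (4.1), there is $t\in(0,1)$ such that

$$G_0[A^t]+\frac{\gamma_0\kappa}{2}|A^t\triangle A_S|\le\min\hat G_\mu+C\beta. \tag{4.3}$$

Together with (4.2), this proves (2).

(3) By (4.2) and (4.3), the sets $A^t$ just chosen form a minimizing sequence for $G_0$, and $|A^t\triangle A_S|\to0$. A subsequence therefore converges in $L^1$ to a minimizer $A$ of $G_0$, and the sets $A_S$ have the same limit. Since $\beta\to0$ forces $h\to0$ and $\mu\to0$, Theorem 3.2 gives $\mathrm{err}\to0$. ∎

## Appendix

We prove Lemma 3.7. Write $\phi=\phi_{A,\mu}$, $\varepsilon=\varepsilon_A$, and $F_0=f-\rho_{A,\mu}$. Then $-\nabla\cdot\varepsilon\nabla\phi=F_0$, with $\|F_0\|+\|\phi\|_{H^1}\le C$.

*Proof of Lemma 3.7(1).* We use Meyers' interior estimate [21]. Suppose that a measurable coefficient $a$ takes values between $\varepsilon_-$ and $\varepsilon_+$, and that $u\in H^1(O)$ solves $-\nabla\cdot a\nabla u=F+\nabla\cdot W$ in a ball $O\subset\mathbb R^3$. There is $p\in(2,4]$, depending only on $\varepsilon_+/\varepsilon_-$, such that on any smaller concentric ball $O'$,

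$$\|\nabla u\|_{L^p(O')}\le C\big(\|u\|_{H^1(O)}+\|F\|_{L^2(O)}+\|W\|_{L^p(O)}\big).$$

Let $u=\phi-g$, and use the extensions from Step 2 of Proposition 3.6. The function $\tilde u$ solves such an equation in $\mathbb R^3$. Here $a$ is the even extension of $\varepsilon$, $F=\tilde F_0$, and $W$ is the bounded extension of $\varepsilon\nabla g$. Take $O'\supset\overline\Omega$. ∎

*Proof of Lemma 3.7(2).* It suffices to consider small $t$. The neighborhood of $\Gamma\cup\partial\Omega$ has volume $O(t)$, so only the gradient term needs an estimate.

Near $\partial\Omega$, the coefficient is constant and $\Delta u\in L^2$. The odd extension $\tilde u$ therefore has an $L^2$ Laplacian in a fixed neighborhood of $\partial\Omega$. By interior regularity, its $H^2$ norm in a smaller neighborhood is at most $C_A$. The trace inequality on planes parallel to the faces gives the desired bound near $\partial\Omega$.

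Near $\Gamma$, the estimate is of the type proved in [10, 22]. We give a direct argument by Savaré's method. Let $\Omega_{\rm hi}$ and $\Omega_{\rm lo}$ be the open phases with the larger and smaller permittivity.

Cover $\Gamma$ by finitely many balls compactly contained in $\Omega$. Choose them so that, in a neighborhood of the closure of the $i$th ball, $\Gamma$ is a Lipschitz graph in a direction $n_i$, with $\Omega_{\rm lo}$ above it. Let $V=\sum_i\zeta_in_i$, where the $\zeta_i\ge0$ are smooth, supported in these balls, and sum to one near $\Gamma$.

For $y$ near $\Gamma$ and small $t>0$, we claim that:

- if $y\in\overline{\Omega_{\rm lo}}$, then $y+tV(y)$ lies in $\Omega_{\rm lo}$, at distance at least $c_At$ from $\Gamma$;
- if $y\in\overline{\Omega_{\rm hi}}$, then $y-tV(y)$ lies in $\Omega_{\rm hi}$, at distance at least $c_At$ from $\Gamma$.

To see this, make the moves $\pm t\zeta_i(y)n_i$ one after another, taking the largest weight last. Each move stays in the closed phase by the graph property. The last move gives the distance bound by the Lipschitz condition.

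For small $t$, the map $T=\mathrm{id}+tV$ is a diffeomorphism of $\Omega$ that equals the identity near $\partial\Omega$. The claim gives $T(\Omega_{\rm lo})\subset\Omega_{\rm lo}$. Hence, with $Y=\Omega_{\rm hi}\cap T^{-1}(\Omega_{\rm lo})$,

$$\varepsilon-\varepsilon\circ T=|\varepsilon_+-\varepsilon_-|\,\chi_Y\qquad\text{a.e.}$$

Both $T$ and $T^{-1}$ are $2$-Lipschitz, and $T^{-1}y=y-tV(y)+O(t^2)$. Apply the claim at a nearest point of $\Gamma$. After decreasing $c_A$, we find that every $y$ within distance $c_At$ of $\Gamma$ satisfies $Ty\in\Omega_{\rm lo}$ and $T^{-1}y\in\Omega_{\rm hi}$. Therefore

$$\{\mathrm{dist}(\cdot,\Gamma)<c_At\}\subset Y\cup T(Y)\cup\Gamma. \tag{A.1}$$

The potential $\phi$ minimizes $\mathcal F[\psi]=\int_\Omega(\frac\varepsilon2|\nabla\psi|^2-F_0\psi)\,dy$ over $H_g^1$. Let $\phi_t=\phi\circ T^{-1}\in H_g^1$. We have $\|\phi_t-\phi\|\le C_At$ and $\nabla T=I+O(t)$. A change of variables gives

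$$\frac12\int_\Omega\varepsilon|\nabla(\phi_t-\phi)|^2dy=\mathcal F[\phi_t]-\mathcal F[\phi]\le-\frac{|\varepsilon_+-\varepsilon_-|}{2}\int_Y|\nabla\phi|^2dy+C_At .$$

Thus both $\int_Y|\nabla\phi|^2dy$ and $\|\nabla(\phi_t-\phi)\|^2$ are at most $C_At$. It follows that

$$\int_{T(Y)}|\nabla\phi|^2dy\le2\int_{T(Y)}|\nabla\phi_t|^2dy+C_At\le C_A\int_Y|\nabla\phi|^2dy+C_At\le C_At .$$

In view of (A.1), this proves the estimate. ∎

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

[2] G. Anzellotti and S. Baldo. Asymptotic development by Γ-convergence. *Appl. Math. Optim.*, 27:105–123, 1993.

[3] I. Babuška. The finite element method for elliptic equations with discontinuous coefficients. *Computing*, 5:207–213, 1970.

[4] S. Bartels. Nonconforming discretizations of convex minimization problems and precise relations to mixed methods. *Comput. Math. Appl.*, 93:214–229, 2021.

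[5] M. Bercovier. Perturbation of mixed variational problems. Application to mixed finite element methods. *RAIRO Anal. Numér.*, 12:211–236, 1978.

[6] T. F. Chan and S. Esedoḡlu. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.*, 65:1817–1837, 2005.

[7] L. Chen, M. Holst, and J. Xu. The finite element approximation of the nonlinear Poisson–Boltzmann equation. *SIAM J. Numer. Anal.*, 45:2298–2320, 2007.

[8] B. Ciotti and B. Li. Legendre transforms of electrostatic free-energy functionals. *SIAM J. Appl. Math.*, 78:2973–2995, 2018.

[9] S. Dai, B. Li, and J. Lu. Convergence of phase-field free energy and boundary force for molecular solvation. *Arch. Rational Mech. Anal.*, 227:105–147, 2018.

[10] L. Escauriaza, E. B. Fabes, and G. Verchota. On a regularity theorem for weak solutions to transmission problems with internal Lipschitz boundaries. *Proc. Amer. Math. Soc.*, 115:1069–1076, 1992.

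[11] P. E. Farrell, M. Neilan, C. Parker, and L. R. Scott. On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems. arXiv:2605.27069, 2026.

[12] Z. Huang and B. Li. Numerical analysis of the Legendre-transformed Poisson–Boltzmann electrostatics. Preprint, November 25, 2022.

[13] Z. Huang and B. Li. Variational implicit solvation with Legendre-transformed Poisson–Boltzmann electrostatics. *Proc. R. Soc. A*, 480, 2024.

[14] B. S. Jovanović and E. Süli. *Analysis of Finite Difference Schemes.* Springer, 2014.

[15] R. B. Kellogg. On the Poisson equation with intersecting interfaces. *Applicable Anal.*, 4:101–129, 1974.

[16] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications.* Academic Press, 1980.

[17] J. Kraus, S. Nakov, and S. Repin. Reliable computer simulation methods for electrostatic biomolecular models based on the Poisson–Boltzmann equation. arXiv:1805.11441, 2018.

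[18] B. Li, X.-L. Cheng, and Z.-F. Zhang. Dielectric boundary force in molecular solvation with the Poisson–Boltzmann free energy: A shape derivative approach. *SIAM J. Appl. Math.*, 71:2093–2111, 2011.

[19] B. Li, Q. Yin, and S. Zhou. Finite-difference approximations and local algorithms for the Poisson and Poisson–Boltzmann electrostatics. arXiv:2409.15796, 2024. See also: On local algorithms for electrostatics. *ESAIM: M2AN*, 60:1021–1053, 2026.

[20] A. C. Maggs. A minimizing principle for the Poisson–Boltzmann equation. *Europhys. Lett.*, 98:16012, 2012.

[21] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 17:189–206, 1963.

[22] G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.*, 152:176–201, 1998.

[23] M. Schneider. On the effectiveness of the Moulinec–Suquet discretization for composite materials. *Int. J. Numer. Methods Eng.*, 124:3191–3218, 2023.

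[24] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15:189–257, 1965.
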